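# The Price of Mode Orthogonality in Personalized Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized Tucker decomposition (`perTucker`) requires the global and local components of tensor data to be orthogonal in some mode. For vector data this requirement costs nothing. We determine its cost for tensors of order $K$. On noiseless data with non-orthogonal components, the worst-case fraction of energy explained by the best `perTucker` fit of the same ranks is exactly $1/K$ with one orthogonal mode, and exactly $1/(K+1)$ with two or more. If the local components carry at most $\kappa$ times the energy of the data, the worst-case fraction over all orders is $1/(\ln\kappa+\ln\ln\kappa+O(1))$. We also find the largest relative distance from a sum of two Tucker tensors to a single one, a quantity previously known for rank-one summands.

*Keywords:* Tucker decomposition, Personalization, Orthogonality, Block term decomposition

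## 1 Introduction

Data collected from several sources often combine a shared pattern with patterns specific to each source. Hu et al. (2023) proposed `perTucker` to separate the two when the samples are tensors. Each source is modeled as a global Tucker component plus a local one, and the two must have orthogonal factors in at least one mode. This constraint gives the method its closed-form updates.

The constraint comes from personalized PCA (Shi and Kontar, 2022), where it does not affect the fit. If $U$ and $V$ are the global and local subspaces, one Gram–Schmidt step replaces $V$ by $P_U^\perp V$ and leaves $U+V$ unchanged. For tensors this step fails, because the projection of one Tucker subspace away from another is usually not a Tucker subspace. Orthogonality thus becomes an assumption about the data. For example, the image simulation of Hu et al. adds geometric shapes to a random low-rank background, and nothing makes the two orthogonal.

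We therefore ask: *if the data consist exactly of global and local Tucker components, how much of them can a mode-orthogonal fit lose?* The answer has three parts.

1. The explained energy can drop by a factor of $K$ with one orthogonal mode and $K+1$ with several, and by no more.
2. Large losses require the components to cancel, and the dependence on the amount of cancellation is only logarithmic. We determine it up to an additive constant.
3. With $m\le K$ orthogonal local components per source, the worst-case explained fraction is exactly $m/K$.

Sec. 2 discusses earlier work, and Sec. 3 states the main results. Sec. 4 treats small local ranks and single tensors. Sec. 5 lists what remains open.

## 2 Literature Review

For matrices, joint and individual variation was modeled by Lock et al. (2013) and by Shi and Kontar (2022). Both use orthogonality to make the decomposition identifiable.

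Without orthogonality, each source in `perTucker` follows a two-term block term decomposition (De Lathauwer, 2008). Best approximations by sums of low-rank terms may fail to exist, because the terms can diverge and cancel (de Silva and Lim, 2008; Krijnen et al., 2008; Goulart and Comon, 2017). Orthogonality in one mode is a standard remedy for CP decompositions (Sørensen et al., 2012). Our examples use the difference quotients familiar from this literature, at a different scale in each mode.

The closest quantitative result is due to Eisenmann and Uschmajew (2021). They proved that a real tensor of order $d\ge3$ and rank at most two has a rank-one approximation retaining more than $(1-1/d)^{d-1}$ of its squared norm, and that this is sharp. The fraction stays above $1/e$ for every order. We show that this is special to rank-one terms: for Tucker terms the sharp fraction is $1/(d+1)$.

A factor equal to the order also appears in the error bound for the higher-order SVD (Vannieuwenhoven et al., 2012), which Fahrbach and Ghadiri (2025) proved tight. That bound compares an algorithm with the optimum of one model, whereas we compare the optima of two models. Proposition 1 borrows the telescoping identity behind it. We are not aware of earlier work on the cost of mode orthogonality.

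## 3 Model Development

All proofs are given in the Appendix.

### 3.1 Preliminary

Samples lie in $\mathbb R^{I_1}\otimes\cdots\otimes\mathbb R^{I_K}$, with the Frobenius norm. *Energy* means squared norm, summed over samples. A *Tucker subspace* has the form $\mathcal W=W_1\otimes\cdots\otimes W_K$, and its rank is $(\dim W_1,\dots,\dim W_K)$. We write $P_{\mathcal W}$ for the orthogonal projection onto it. Two Tucker subspaces are orthogonal exactly when their factors are orthogonal in some mode (Hu et al., 2023, Proposition 1).

### 3.2 Motivation & formulation

Let $\mathcal Y=(\mathcal Y_1,\dots,\mathcal Y_N)\ne0$ be the data from $N$ sources. Projections act on each sample. Fix rank vectors $g$ and $l$. A *fit* consists of a Tucker subspace $\mathcal U$ of rank at most $g$ and Tucker subspaces $\mathcal V_1,\dots,\mathcal V_N$ of rank at most $l$. With optimal core tensors, it explains the fraction

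$$\frac{\sum_n\|P_{\mathcal U+\mathcal V_n}\mathcal Y_n\|^2}{\sum_n\|\mathcal Y_n\|^2}.$$

We compare the suprema of this fraction over three classes of fits.

- $R_{\rm free}$ imposes no constraint.
- $R_*$ requires $\mathcal U\perp\mathcal V_n$, so each source may choose its own orthogonal mode.
- $R_{\mathcal K}$ requires $U_k\perp V_{n,k}$ for all $n$ and all $k$ in a given nonempty set $\mathcal K$. This is `perTucker`, and $1-R_{\mathcal K}$ is its optimal relative loss.

Clearly $R_{\mathcal K}\le R_*\le R_{\rm free}$. Ranks are upper bounds here, so a component may vanish. If $I_k\ge g_k+Nl_k$ for all $k$, padding the factors shows that prescribing exact ranks gives the same values.

We call the data *exact* if $\mathcal Y_n=\mathcal Y_{G,n}+\mathcal Y_{L,n}$, where the samples of the two terms lie in the subspaces $\mathcal U$ and $\mathcal V_n$ of some fit. Then $R_{\rm free}=1$. Worst cases are taken over all dimensions, ranks, and numbers of sources and samples.

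### 3.3 The worst-case price

The Gram–Schmidt step has a tensor version that produces $K$ pieces.

**Proposition 1.** *Let $\mathcal U=\bigotimes_kU_k$ and $\mathcal V=\bigotimes_kV_k$. Write $P_k=P_{U_k}$ and*

$$\mathcal W_k=P_1V_1\otimes\cdots\otimes P_{k-1}V_{k-1}\otimes P_k^\perp V_k\otimes V_{k+1}\otimes\cdots\otimes V_K.$$

*Then $\mathcal U,\mathcal W_1,\dots,\mathcal W_K$ are mutually orthogonal, and their sum contains $\mathcal U+\mathcal V$. Each $\mathcal W_k$ has rank at most that of $\mathcal V$ and is orthogonal to $\mathcal U$ in mode $k$.*

The pieces are all determined by the same local core, so one might expect a better choice to merge many of them. In the worst case, no choice does.

**Theorem 2.** *For every dataset, $R_{\mathcal K}\ge R_{\rm free}/K$ if $|\mathcal K|=1$, and $R_{\mathcal K}\ge R_{\rm free}/(K+1)$ if $|\mathcal K|\ge2$. Over exact data of order $K$,*

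$$\inf R_*=\frac1K,\qquad \inf R_{\mathcal K}=\begin{cases}1/K,&|\mathcal K|=1,\\ 1/(K+1),&|\mathcal K|\ge2.\end{cases}$$

Theorem 2 has three consequences. First, the loss belongs to the model, so no algorithm can avoid it. Second, letting every source choose its orthogonal mode does not improve the worst case. Third, the condition $|\mathcal K|\ge2$, under which Hu et al. analyze convergence, adds exactly one to the price, and further orthogonal modes add nothing.

### 3.4 The price under bounded cancellation

The examples for Theorem 2 have large components that nearly cancel. Define the *cancellation ratio* of an exact representation as

$$\sum_n\|\mathcal Y_{L,n}\|^2\Big/\sum_n\|\mathcal Y_n\|^2.$$

If every nonzero principal angle between $\mathcal U$ and each $\mathcal V_n$ is at least $\gamma$, some representation has ratio at most $1/\sin^2\gamma$.

Let $R$ be $R_*$ or any $R_{\mathcal K}$. Let $\Pi(K,\kappa)$ be the supremum of $1/R$ over exact data of order $K$ with cancellation ratio at most $\kappa$. Keeping the better of the two true components gives only $\Pi\le(1+2\sqrt\kappa)^2$, by Cauchy–Schwarz.

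To do better, we tilt the local factors away from the global ones. For real $t\ne0$, put

$$\mathcal V(t)=\bigotimes_k\,(P_k+tP_k^\perp)V_k.$$

This is a Tucker subspace of the same rank as $\mathcal V$.

**Lemma 3.1.** *Let $y=y_G+y_L$ with $y_G\in\mathcal U$ and $y_L\in\mathcal V$, and put $\Phi(s)=\frac12\|P_{\mathcal V(\sqrt s)}y\|^2+\frac12\|P_{\mathcal V(-\sqrt s)}y\|^2$. For every $T\ge1$,*

$$\|y\|^2\le5\|P_{\mathcal U}y\|^2+4\|P_{\mathcal V}y\|^2+\int_1^T\Phi(s)\frac{ds}s+\frac{\|y_L\|^2}{eT}.$$

For lower bounds on $\Pi$, we reduce to a problem about unit vectors in the plane. Let $\mathbf a,\mathbf b$ be an orthonormal basis of $\mathbb R^2$. Choose $\tau_1,\dots,\tau_K>0$ and weights $w_S\ge0$, not all zero, for the nonempty sets $S\subseteq[K]$. Define

$$z_S=\bigotimes_{k\in S}(\mathbf a+\tau_k\mathbf b)-\bigotimes_{k\in S}\mathbf a,\qquad \Lambda=\max_{\|\mathbf m_k\|=1}\sum_Sw_S\Big\langle z_S,\bigotimes_{k\in S}\mathbf m_k\Big\rangle^2,$$

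$$E=\sum_Sw_S\|z_S\|^2,\qquad E_L=\sum_Sw_S\prod_{k\in S}(1+\tau_k^2).$$

**Lemma 3.2.** *If $E_L/E\le\kappa$, then $\Pi(K,\kappa)\ge E/\Lambda$.*

The two lemmas lead to matching bounds.

**Theorem 3.** *The following hold for every choice of $R$ and all $\kappa\ge1$.*

*(a) $\Pi(K,\kappa)\le\min\{K+1,\ \ln\kappa+\ln(9+\ln\kappa)+10\}$.*

*(b) $\Pi(K,\kappa)\ge c\min\{K,\ln\kappa\}$ for an absolute constant $c>0$. Moreover,*

$$\Pi(K,\kappa)/\min\{K,\ln\kappa\}\to1$$

*whenever $K,\kappa\to\infty$ and $K/\ln\kappa$ tends to $0$ or to $\infty$.*

*(c) If $\kappa$ is sufficiently large and $K\ge\kappa\ln\kappa$, then $\Pi(K,\kappa)\ge\ln\kappa+\ln\ln\kappa-7$.*

Thus the worst price over all orders is $\ln\kappa+\ln\ln\kappa+O(1)$. In particular, a price proportional to $K$ requires cancellation that is exponential in $K$.

### 3.5 Practical usage

The loss can be removed without giving up orthogonality. Allow each source $m$ local Tucker subspaces of rank at most $l$, orthogonal to each other and to $\mathcal U$. The cores are still obtained by projection, and a best fit exists by compactness.

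**Proposition 4.** *For $1\le m\le K$, the infimum over exact data of the fraction explained by this model is $m/K$.*

Hence $K$ local components are sufficient, and in general necessary, to reproduce the unconstrained model. For grayscale images, two suffice.

## 4 Case Study

### 4.1 Local ranks one and two

Growth with the order begins as soon as the local rank exceeds one.

**Proposition 5.** *If $l=(1,\dots,1)$, then all exact data satisfy $R_{\mathcal K}\ge1/(e+5)$, for every $K$, $g$ and $\mathcal K$. If $g=l=(2,\dots,2)$, then $\inf R_*\le2/K$ over exact data.*

### 4.2 Sums of two Tucker tensors

The same phenomenon occurs for a single tensor, with no sources or sample mode.

**Theorem 6.** *Let $d\ge3$, and let $\mathcal X$ be a sum of two real tensors of order $d$ and multilinear rank at most $r=(r_1,\dots,r_d)$. Some tensor $\hat{\mathcal X}$ of multilinear rank at most $r$ satisfies*

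$$\|\mathcal X-\hat{\mathcal X}\|^2\le\frac d{d+1}\|\mathcal X\|^2.$$

*For every $d\ge3$, this is the smallest constant valid for all ranks and dimensions.*

For $d=3$, the worst-case retained fraction falls from $4/9$ for rank-one terms to $1/4$ for Tucker terms.

## 5 Conclusion

We determined the worst-case cost of mode orthogonality, both with and without a bound on cancellation. These are worst-case results, and the extremal datasets use many sources and large ranks. We have not determined the leading constant when $K$ is proportional to $\ln\kappa$, the exact price at fixed ranks, or the analogue of Theorem 6 for three or more terms.

## Appendix A. Proof of Proposition 1

Apply the identity

$$I=P_1\otimes\cdots\otimes P_K+\sum_{k=1}^KP_1\otimes\cdots\otimes P_{k-1}\otimes P_k^\perp\otimes I\otimes\cdots\otimes I$$

to an element of $\mathcal V$. The terms lie in $\mathcal U,\mathcal W_1,\dots,\mathcal W_K$, respectively. In mode $k$, the factor of $\mathcal W_k$ lies in $U_k^\perp$, while the factors of $\mathcal U$ and of every $\mathcal W_j$ with $j>k$ lie in $U_k$. Finally, projecting a factor does not increase its dimension. ∎

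## Appendix B. Proof of Theorem 2 and Proposition 4

We first describe a family of degenerate limits.

**Lemma B.1.** *Let $K\ge2$, and let $A,B,F$ be mutually orthogonal nonzero subspaces of $\mathbb R^I$ with $\dim B=\dim F$. Put $U=A\oplus B$, $r=\dim U$, $\eta=r/\dim F$, and*

$$\mathcal H_0=U^{\otimes K},\qquad \mathcal H_k=A^{\otimes(k-1)}\otimes F\otimes U^{\otimes(K-k)}\quad(1\le k\le K).$$

*(i) There are Tucker subspaces $\mathcal V^\varepsilon$ of rank $(r,\dots,r)$ such that every element of $\bigoplus_{k=0}^K\mathcal H_k$ is a limit, as $\varepsilon\to0$, of elements of $\mathcal H_0+\mathcal V^\varepsilon$.*

*(ii) Let $Q=\bigotimes_kQ_k$, where the $Q_k$ are orthogonal projections of rank at most $r$. Put $a_k=\operatorname{tr}(Q_kP_A)/\dim A$ and $q_k=\operatorname{tr}(Q_kP_U)/r$. Then*

$$\sum_{k=0}^K\frac{\operatorname{tr}(QP_{\mathcal H_k})}{\dim\mathcal H_k}\le\eta\,[1-(1-q_K)(1-a_{K-1})]\le\eta.$$

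*Proof.* (i) Let $J:U\to F$ vanish on $A$ and map $B$ isometrically onto $F$. Set $L_\varepsilon=\bigotimes_k(I+\varepsilon^kJ)$ and $\mathcal V^\varepsilon=L_\varepsilon\mathcal H_0$. For $x\in A^{\otimes(k-1)}\otimes B\otimes U^{\otimes(K-k)}$, the quotient $\varepsilon^{-k}(L_\varepsilon x-x)$ converges to the result of applying $J$ to mode $k$ of $x$. These limits fill $\mathcal H_k$. Now take sums.

(ii) Put $p_k=\operatorname{tr}(Q_kP_F)/\dim F$. Since $U\perp F$ and $\operatorname{tr}Q_k\le r$, we have $p_k\le\eta(1-q_k)$. The left side equals

$$\prod_jq_j+\sum_{k=1}^Kp_k\prod_{j<k}a_j\prod_{j>k}q_j.$$

The term $k=K$ is at most $\eta(1-q_K)a_{K-1}$. The other terms together are at most

$$\eta q_K\Big[\prod_{j<K}q_j+\sum_{k<K}(1-q_k)\prod_{k<j<K}q_j\Big]=\eta q_K.\qquad∎$$

**Guarantees.** Apply Proposition 1 to each pair $(\mathcal U,\mathcal V_n)$ of an arbitrary fit. Let $\xi_0$ be the fraction of total energy in $\mathcal U$, and let $\xi_k$ be the fraction in the subspaces $\mathcal W_{n,k}$, summed over $n$. The fit explains at most $\xi_0+\dots+\xi_K$.

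Keeping only $\mathcal U$, or only the $\mathcal W_{n,k}$ for one $k$, is feasible for every $\mathcal K$. This gives the factor $K+1$. If $\mathcal K=\{k\}$, we may keep $\mathcal U$ and the $\mathcal W_{n,k}$ together, which gives the factor $K$. For Proposition 4, keep $\mathcal U$ and the pieces with the $m$ largest values among $\xi_1,\dots,\xi_K$. On exact data this explains at least $m/K$.

**Sharpness.** The case $K=1$ is trivial, so let $K\ge2$. Each constrained optimum is a maximum over a compact set and is continuous in the nonzero data. We may therefore use limits of exact datasets.

Take $N=r\ge2$ and $g=l=(r,\dots,r)$. Let each mode have the orthonormal basis

$$\mathbf e_j\ \ (j\in[r]),\qquad \mathbf f_{n,j}\ \ (n,j\in[r],\ j\ne n).\tag{1}$$

For source $n$, apply Lemma B.1 with $A=\mathbb R\mathbf e_n$, $B=\operatorname{span}\{\mathbf e_j:j\ne n\}$ and $F=F_n=\operatorname{span}\{\mathbf f_{n,j}:j\ne n\}$. Then $\eta=r/(r-1)$, and $\mathcal H_0$ is the same for all sources.

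Let *batch* $k$ of source $n$ be an orthonormal basis of its space $\mathcal H_k$, scaled to have total energy one. By part (i), any dataset made of such batches is a limit of exact datasets. A projection $Q$ captures energy $\operatorname{tr}(QP_{\mathcal H_k})/\dim\mathcal H_k$ from batch $k$.

Let $G=\bigotimes_kG_k$ be the global projection of a fit. The $F_n$ are mutually orthogonal, so for $k\ge1$ the energy that $G$ captures from all batches numbered $k$ is at most

$$\sum_n\frac{\operatorname{tr}(G_kP_{F_n})}{r-1}\le\eta.\tag{2}$$

First give each source batches $1,\dots,K$. By part (ii), each local subspace captures at most $\eta$ from its source. With $m$ local components, the explained fraction is therefore at most

$$\frac{mr\eta+K\eta}{rK}\longrightarrow\frac mK\qquad(r\to\infty).$$

This proves Proposition 4. With $m=1$, it also settles $R_*$ and the case $|\mathcal K|=1$.

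Now let $|\mathcal K|\ge2$, and relabel the modes so that $K-1,K\in\mathcal K$. Give each source batches $0,\dots,K$. Put $x_{k,n}=\mathbf e_n^\top G_k\mathbf e_n$ and $x_k=r^{-1}\sum_nx_{k,n}$.

The local projection $Q$ of source $n$ satisfies $Q_k+G_k\preceq I$ for $k=K-1,K$. Hence $1-q_K\ge x_K$ and $1-a_{K-1}\ge x_{K-1,n}$. By part (ii), the local components together capture at most $r\eta(1-x_Kx_{K-1})$. The global component captures $r\prod_kx_k\le rx_Kx_{K-1}$ from the batches numbered $0$. Adding (2) gives

$$R_{\mathcal K}\le\frac{r\eta+K\eta}{r(K+1)}\longrightarrow\frac1{K+1}.\qquad∎$$

## Appendix C. Proof of Lemma 3.1

Write $P=P_{\mathcal U}$ and $D_t=\bigotimes_k(P_k+tP_k^\perp)$. These operators are symmetric and fix $\mathcal U$ pointwise. They satisfy $D_0=P$ and $D_tD_{t'}=D_{tt'}$.

In each $V_k$, choose an orthonormal basis that diagonalizes the form $\langle v,P_kv'\rangle$. These are the principal vectors (Björck and Golub, 1973). Their tensor products $v_i$ form an orthonormal basis of $\mathcal V$, and

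$$\langle v_i,D_tv_{i'}\rangle=\delta_{ii'}\phi_i(t),\qquad \phi_i(t)=\prod_k(1-\alpha_{i,k}+t\alpha_{i,k}),$$

where $\alpha_{i,k}\in[0,1]$ is the squared distance of the $k$-th factor of $v_i$ from $U_k$. So for $t\ne0$, the vectors $D_tv_i$ form an orthogonal basis of $\mathcal V(t)$, with squared norms $\phi_i(t^2)$.

Write $y_L=\sum_ic_iv_i$ and $\sigma_i=1-\phi_i(0)$. Then $\langle v_i,y-Py\rangle=c_i\sigma_i$, and

$$\|y-Py\|^2=\sum_ic_i^2\sigma_i,\qquad \sum_ic_i^2\sigma_i^2=\|P_{\mathcal V}(y-Py)\|^2\le2\|P_{\mathcal V}y\|^2+2\|Py\|^2.\tag{3}$$

Also $\langle y,D_tv_i\rangle=\langle y_G,v_i\rangle+c_i\phi_i(t)$. The average of the squares of this expression at $t$ and $-t$ is at least the square of its odd part. Since $\phi_i$ has nonnegative coefficients, its odd part is at least $t\phi_i'(0)$ for $t>0$. Therefore

$$\Phi(s)\ge\sum_ic_i^2\psi_i(s),\qquad \psi_i(s)=\frac{s\,\phi_i'(0)^2}{\phi_i(s)}.\tag{4}$$

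Fix $i$ and drop it from the notation. If $\sigma<1$, put $\lambda=\sum_k\alpha_k/(1-\alpha_k)$. Then $\phi'(0)=(1-\sigma)\lambda$ and $\phi(s)\le(1-\sigma)e^{\lambda s}$. Moreover, $\sigma\le\sum_k\alpha_k\le\lambda$ and $1+\lambda\le\prod_k(1-\alpha_k)^{-1}=(1-\sigma)^{-1}$. Thus

$$\psi(s)\ge(1-\sigma)\lambda^2se^{-\lambda s},\qquad \sigma\le\lambda\le\frac\sigma{1-\sigma}.\tag{5}$$

For $\sigma<1/2$, we use $e^{-\lambda}\ge1-\lambda$ and $\lambda e^{-\lambda T}\le1/(eT)$ to obtain

$$\int_1^T\psi(s)\frac{ds}s\ge(1-\sigma)\lambda(e^{-\lambda}-e^{-\lambda T})\ge\sigma-2\sigma^2-\frac1{eT}.$$

For $\sigma\ge1/2$ the last expression is negative, so it is still a lower bound for the integral. Multiply by $c_i^2$, sum over $i$, and apply (3) and (4). Adding $\|Py\|^2$ gives the lemma. ∎

## Appendix D. Proof of Lemma 3.2

Use the basis (1), with $N=r$ and $g=l=(r,\dots,r)$. Set

$$U_k=\operatorname{span}\{\mathbf e_j:j\in[r]\},\qquad V_{n,k}=\mathbb R\mathbf e_n+\operatorname{span}\{\mathbf e_j+\tau_k\mathbf f_{n,j}:j\ne n\}.$$

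Let $J_{n,j}$ be the isometry with $\mathbf a\mapsto\mathbf e_j$ and $\mathbf b\mapsto\mathbf f_{n,j}$. For each nonempty $S$ and each $(j_k)_{k\in S}\in([r]\setminus\{n\})^S$, give source $n$ the sample

$$\sqrt{\frac{w_S}{(r-1)^{|S|}}}\ \Big[\Big(\bigotimes_{k\in S}J_{n,j_k}\Big)z_S\Big]\otimes\bigotimes_{k\notin S}\mathbf e_n,$$

with the factors in their natural modes. These data are exact. Every source has energy $E$ and local energy $E_L$.

Let $Q=\bigotimes_kQ_k$ project onto a Tucker subspace of rank at most $(r,\dots,r)$, and put

$$C_{n,k}=\frac1{r-1}\sum_{j\ne n}J_{n,j}^\top Q_kJ_{n,j}.$$

Then $0\preceq C_{n,k}\preceq I$ and $\operatorname{tr}C_{n,k}\le\eta=r/(r-1)$. Since $\mathbf e_n^\top Q_k\mathbf e_n\le1$,

$$\|Q\mathcal Y_n\|^2\le\sum_Sw_S\,z_S^\top\Big(\bigotimes_{k\in S}C_{n,k}\Big)z_S.\tag{6}$$

Each $C_{n,k}$ is its trace times a convex combination of matrices $\mathbf m\mathbf m^\top$ with $\|\mathbf m\|=1$. Hence (6) is at most $\eta^K\Lambda$. This bounds each local component.

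For the global component, note that $z_S\perp\mathbf a^{\otimes S}$. The quadratic form in (6) is thus at most $\|z_S\|^2$ times the sum of the diagonal entries at the other product basis vectors. Each of those vectors has a factor $\mathbf b$, so

$$\|Q\mathcal Y_n\|^2\le2^KE\sum_k\mathbf b^\top C_{n,k}\mathbf b.$$

The $\mathbf f_{n,j}$ are orthonormal, so $\sum_n\mathbf b^\top C_{n,k}\mathbf b\le\eta\le2$. Combining the local and global bounds gives

$$R\le R_*\le\eta^K\Lambda/E+2^{K+1}K/r.$$

Let $r\to\infty$. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** The bound $K+1$ follows from Theorem 2. For the other bound, sum Lemma 3.1 over all samples and sources. Keeping only $\mathcal U$, or only the subspaces $\mathcal V_n(t)$, is always feasible. Hence

$$1\le R\,(9+\ln T)+\frac\kappa{eT}.$$

Put $L=9+\ln\kappa$ and $T=\kappa L$. Then

$$\frac1R\le(L+\ln L)\frac{eL}{eL-1}\le L+\ln L+1.$$

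**Notation for parts (b) and (c).** We apply Lemma 3.2. Fix unit vectors $\mathbf m_k$ and put $Z_S=|\langle z_S,\bigotimes_{k\in S}\mathbf m_k\rangle|$. Let $X$ be a random subset of the modes used in the construction, containing each mode $k$ independently with probability $\langle\mathbf m_k,\mathbf b\rangle^2$. Expanding $z_S$ gives

$$Z_S\le\sum_{\emptyset\ne B\subseteq S}\tau_B\sqrt{\Pr(X\cap S=B)},\qquad \tau_B=\prod_{k\in B}\tau_k.\tag{7}$$

**Part (b).** Fix positive integers $M,H$ with $MH\le K$, and fix $0<\varepsilon\le1/2$. Choose disjoint groups $G_1,\dots,G_H$ of $M$ modes each. For $k\in G_i$, set $\tau_k=t_i$, where $t_i^2=(\varepsilon^2/M)^i$. Then $Mt_i^2\le\varepsilon^{2i}$, so the product of $1+\tau_k^2$ over all these modes is at most $e^{1/3}<2$.

For each $i$ and each nonempty $A\subseteq G_i$, put

$$S=A\cup G_{i+1}\cup\dots\cup G_H,\qquad w_S=\frac{\nu_A}{|A|t_i^2},\qquad \nu_A=\int_0^1p^{|A|-1}(1-p)^{M-|A|}\,dp=\frac1{|A|\binom M{|A|}}.$$

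All other weights are zero. Within each group, $\sum_A\nu_A=h_M:=\sum_{j\le M}1/j$. Since $\|z_S\|^2\ge|A|t_i^2$,

$$E\ge Hh_M,\qquad E_L\le2Hh_M/t_H^2,\qquad E_L/E\le2(M/\varepsilon^2)^H.$$

Let $\pi_i$ be the probability that $G_i$ is the last group meeting $X$, so that $\sum_i\pi_i\le1$. Let $\pi_{i,A}$ be the probability that, in addition, $|X\cap A|=1$. If $x=|X\cap G_i|\ge1$, then

$$\sum_A\nu_A\mathbf 1\{|X\cap A|=1\}=\int_0^1x(1-p)^{x-1}\,dp=1.$$

Thus $\sum_A\nu_A\pi_{i,A}=\pi_i$.

Split the sets $B$ in (7) into the following families.

- For the singletons in $A$, the sum of $\tau_B^2$ is $|A|t_i^2$, and the total probability is $\pi_{i,A}$.
- For the larger subsets of $A$, the sum of $\tau_B^2$ is at most $(|A|t_i^2)^2\le\varepsilon^2|A|t_i^2$. The total probability is at most $\pi_i$.
- For the sets whose last group is $G_j$, where $j>i$, the sum of $\tau_B^2$ is at most $2Mt_j^2\le2\varepsilon^{2(j-i)}t_i^2$. The total probability is $\pi_j$.

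Cauchy–Schwarz within each family gives

$$\frac{Z_S}{\sqrt{|A|}\,t_i}\le\sqrt{\pi_{i,A}}+\varepsilon\sqrt{\pi_i}+\sqrt2\sum_{j>i}\varepsilon^{j-i}\sqrt{\pi_j}.$$

Take the $\ell^2$ norm over pairs $(i,A)$ with weights $\nu_A$. The triangle inequality yields

$$\sqrt\Lambda\le1+\sqrt{h_M}\Big(\varepsilon+\frac{\sqrt2\,\varepsilon}{1-\varepsilon}\Big)\le1+4\varepsilon\sqrt{h_M}.$$

By Lemma 3.2,

$$\Pi(K,\kappa)\ge\frac{Hh_M}{(1+4\varepsilon\sqrt{h_M})^2}\quad\text{whenever }MH\le K\text{ and }2(M/\varepsilon^2)^H\le\kappa.\tag{8}$$

For $\kappa\ge8$, take $M=1$, $\varepsilon=1/2$ and $H=\min\{K,\lfloor\log_4(\kappa/2)\rfloor\}$. Together with the trivial bound $\Pi\ge1$, this proves the first claim.

If $K/\ln\kappa\to0$, then for every fixed $\varepsilon$ the choice $M=1$, $H=K$ is eventually allowed. Letting $\varepsilon\to0$ gives $\liminf\Pi/K\ge1$.

If $K/\ln\kappa\to\infty$, fix $M\ge8$ and $\varepsilon=1/\ln M$. The choice $H=\lfloor\ln(\kappa/2)/\ln(M/\varepsilon^2)\rfloor$ is eventually allowed, so

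$$\liminf\frac\Pi{\ln\kappa}\ge\frac{h_M}{\ln(M\ln^2M)\,(1+4\sqrt{h_M}/\ln M)^2}.$$

The right side tends to $1$ as $M\to\infty$. Part (a) supplies the matching upper bounds in both cases.

**Part (c).** Use $M$ modes, where $3\le M\le K$, and set $\tau_k^2=1/M$ in each. For a nonempty set $S$ of $s$ of these modes, define

$$\Delta_s(p)=\frac sM\Big(1+\frac1{M\sqrt p}\Big)^{s-1},\qquad w_S=\int_{1/M}^{4/9}p^s(1-p)^{M-s}\,\frac{1-\frac32\sqrt p}{\Delta_s(p)}\,\frac{dp}p.$$

Put $\omega_j=jp^{(j-1)/2}$ for $j\ge0$. Since $\binom sj/j\le s\binom{s-1}{j-1}$, we have $\sum_{B\ne\emptyset}\tau_B^2/\omega_{|B|}\le\Delta_s(p)$. Weighted Cauchy–Schwarz in (7) gives

$$Z_S^2\le\Delta_s(p)\,\mathbb E\,\omega_{|X\cap S|}.$$

Now let $S$ contain each of the $M$ modes independently with probability $p$. Given $|X|=x$, the mean of $\omega_{|X\cap S|}$ is $xp(1-p+p^{3/2})^{x-1}$. Therefore

$$\Lambda\le\max_{x\ge1}\int_{1/M}^{4/9}x(1-p+p^{3/2})^{x-1}\Big(1-\frac32\sqrt p\Big)dp\le1,$$

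because the integrand is the derivative of $-(1-p+p^{3/2})^x$.

For nonempty $S$, we have $\|z_S\|^2\ge s/M$, so Bernoulli's inequality gives $\|z_S\|^2/\Delta_s(p)\ge1-s/(M\sqrt p)$. The random set $S$ has mean size $pM$ and is empty with probability at most $e^{-pM}$. Hence

$$E\ge\int_{1/M}^{4/9}\Big(1-\frac52\sqrt p-e^{-pM}\Big)\frac{dp}p\ge\ln\frac{4M}9-\frac{10}3-\frac1e\ge\ln M-5.$$

Finally, $(1+1/M)^s/\Delta_s(p)\le eM/s$, and

$$\mathbb E\,\frac{\mathbf 1\{S\ne\emptyset\}}{|S|}\le\mathbb E\,\frac2{|S|+1}\le\frac2{pM}.$$

So $E_L\le\int_{1/M}^\infty2e\,p^{-2}\,dp=2eM$.

Take $M=\lfloor\kappa\ln\kappa/6\rfloor$. For large $\kappa$, we get $E\ge\ln\kappa+\ln\ln\kappa-7$. Since $2e<6$, we also get $E_L/E\le\kappa$. Lemma 3.2 completes the proof. ∎

## Appendix F. Proof of Proposition 5

For local rank one, Appendix C has a single index $i$ for each source. If $0<\sigma<1$, take $s=1/\lambda$, which does not depend on the sample. Then (4) and (5) give $e\Phi(s)\ge c^2(\sigma-\sigma^2)$. For $\sigma\in\{0,1\}$, this holds with any $s>0$. By (3),

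$$\|y\|^2\le e\Phi(s)+2\|P_{\mathcal V}y\|^2+3\|P_{\mathcal U}y\|^2.$$

Summing over samples and sources gives $1\le(e+5)R_{\mathcal K}$.

For rank two, let $K\ge2$, and take orthonormal vectors $\mathbf e_1,\mathbf e_2,\mathbf f_1,\dots,\mathbf f_N$. Give source $n$ the samples

$$\mathbf e_1^{\otimes(k-1)}\otimes\mathbf f_n\otimes\mathbf e_2^{\otimes(K-k)},\qquad k=1,\dots,K.$$

By Lemma B.1(i), with $A=\mathbb R\mathbf e_1$, $B=\mathbb R\mathbf e_2$ and $F=\mathbb R\mathbf f_n$, this is a limit of exact datasets with $g=l=(2,\dots,2)$.

For a local projection $\bigotimes_kQ_k$, let $a_k,p_k,q_k$ be the diagonal entries of $Q_k$ at $\mathbf e_1,\mathbf f_n,\mathbf e_2$. They lie in $[0,1]$ and sum to at most $2$. The captured energy is

$$\sum_kp_k\prod_{j<k}a_j\prod_{j>k}q_j.$$

This is affine in each triple, so its maximum over these constraints is attained with all entries in $\{0,1\}$. Three nonzero terms, at indices $i<j<k$, would force $a_j=p_j=q_j=1$. So each local component captures at most $2$.

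As in (2), the global component captures at most $2K$ in total. Hence $R_*\le2/K+2/N$, and we let $N\to\infty$. ∎

## Appendix G. Proof of Theorem 6

By Proposition 1, $\mathcal X$ lies in an orthogonal sum of $d+1$ Tucker subspaces of rank at most $r$. One of them captures at least $\|\mathcal X\|^2/(d+1)$.

For sharpness, apply Lemma B.1 with $K=d$, $\dim A=h^2$, $\dim B=\dim F=h^3$ and $I=h^2+2h^3$. The rank in each mode is $h^2+h^3$, and $\eta=1+1/h$. Since $d\ge3$, every $\mathcal H_k$ has dimension at least $h^7$.

Let $\mathcal Z=\sum_{k=0}^d\mathcal Z_k$, where the $\mathcal Z_k$ are independent isotropic centered Gaussian vectors in $\mathcal H_k$ with $\mathbb E\|\mathcal Z_k\|^2=1$. Then $\|\mathcal Z\|^2\to d+1$ in probability as $h\to\infty$. By Lemma B.1(ii), every product projection $Q$ of the allowed rank has $\mathbb E\|Q\mathcal Z\|^2\le\eta$.

We make this uniform in $Q$ by the usual net argument for random tensors (Tomioka and Suzuki, 2014). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\delta$ with probability at most $e^{-\delta^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). Here $L\le h^{-7/2}$, so

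$$\Pr\big(\|Q\mathcal Z\|>\sqrt\eta+\delta\big)\le e^{-\delta^2h^7/2}.$$

By the volume bound, the allowed projections in one mode have a $\delta$-net in operator norm, consisting of such projections, of size at most $(1+2/\delta)^{I^2}$. Their tensor products form a $d\delta$-net of size at most $(1+2/\delta)^{9dh^6}$. For fixed $\delta$, a union bound shows that, with probability tending to one,

$$\max_Q\|Q\mathcal Z\|\le\sqrt\eta+\delta+d\delta\|\mathcal Z\|.$$

Letting $h\to\infty$ and then $\delta\to0$, we obtain tensors whose best retained fraction tends to $1/(d+1)$. By Lemma B.1(i), each is a limit of sums of two tensors of the allowed rank. The retained fraction is continuous, so the constant cannot be improved. ∎
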